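\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[noadjust]{cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bpi}{\bm\pi}
\newcommand{\bsigma}{\bm\sigma}

\begin{document}
\title{Sharp Linearization of LASSO Parameter Estimation with False Alarms and Coarse Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Least Absolute Shrinkage and Selection Operator (LASSO) is widely used to estimate continuous parameters. Panahi and Viberg proposed a linearized criterion for its error when the noise, the regularization parameter and the grid mesh are all of order $\delta$, with a remainder $o(\delta)$. Later expansions are quantitative, but require the noise to be so small relative to the regularization that no false alarm occurs. We complete the criterion by two variables that describe the spreading of a source, and prove a linearization for every ratio of noise to regularization and every mesh $h$ up to $\sqrt\delta$. The remainder in the fitted signal is $O(\delta\sqrt{\delta+h})$. This order is attained by a uniform linear array with five sensors. The parameters are described to first order for general array manifolds. For uniform linear arrays their remainder drops to $O(\delta(\delta+h))$ when the regularization is of order $\delta$, no source splits and the false alarms are not too numerous. In Gaussian noise, the mean remainder of the gridless fit is of second order, and the limiting error in the absence of false alarms has a closed form. The examples also show that the original linearization needs these repairs.
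\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{parse} regression has become a common way of estimating frequencies, delays and directions of arrival. One either samples the parameter set on a grid and applies LASSO \cite{tib}, or works on the continuum. The second choice is known as Continuous LASSO (CLASS), atomic norm denoising or Beurling LASSO \cite{PV,BTR,ACG}. To compare these methods with classical estimators at a high Signal-to-Noise Ratio (SNR), one needs the leading term of the error and a bound on the rest. The leading term is not linear in the noise, because the noise changes the number of estimated components.

Panahi and Viberg addressed this problem in \cite{PV}; see \cite{PV17} for their later journal treatment. Their central result \cite[Theorem 4]{PV} takes the noise $N$, the regularization parameter $\lambda$ and the grid mesh $h$ to be at most of order $\delta$. It states that the amplitude errors, the shifts and the false alarms agree, up to $o(\delta)$, with a minimizer of a linearized criterion. It also states that some solution has, to first order, at most two components near each source. No rate is given.

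Later work has followed two main lines. In the first, a dual certificate with quadratic decay is used to bound the order of the error \cite{CFG13,ACG}. This tolerates false alarms but does not give the leading term. The second line starts with Duval and Peyr\'e \cite{DP15}. They assume that the certificate of \emph{minimal norm} is non-degenerate and that $\|N\|/\lambda$ is small, and show that the estimate has the true order and depends smoothly on $(N,\lambda)$. This approach gives non-asymptotic bounds \cite{LT} and mean squared error bounds \cite{HPW}, and it extends to other models \cite{CDG,DBC}. For sources located on the grid and $\lambda=O(h)$, it also describes the discretized estimate \cite{DPthin}. In Gaussian noise with $\lambda$ proportional to the noise level, however, the excluded realizations have a probability that does not vanish. Results on differentiability and second order conditions at a fixed $\lambda$ \cite{PP,WW} do not concern this limit.

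Here we treat all noise realizations. We assume only the natural rank condition and that \emph{some} certificate is non-degenerate. The main step is an expansion of the discretized atomic norm that is uniform over all directions, including those in which the relevant certificate is degenerate. Several ingredients have known origins. Limit criteria for a finite dictionary go back to Knight and Fu \cite{KF}. The qualitative small-noise limit of a proximal denoiser is a projection on a subdifferential \cite{OH}. Passing from nearby costs to nearby minimizers is standard \cite{BS}. Our estimate for non-negative functions is in the spirit of the sum-of-squares lemma of Fefferman and Phong \cite{FP}, and splitting at a square-root scale is familiar from finite mixtures \cite{Chen}.

The contributions are as follows, where $\delta=\|N\|+\lambda+h^2$.
\begin{itemize}
\item We give a completed criterion that covers false alarms, split sources and off-grid sources. The grid enters through one number per source, and its mesh may be of order $\sqrt\delta$ rather than $\delta$.
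\item We bound the remainder of the fit by $C\delta\sqrt{\delta+h}$ and identify the first order parameter errors. For uniform linear arrays we give parameter rates, down to $C\delta(\delta+h)$ (Theorem \ref{th:main}).
\item We obtain a second order mean remainder in Gaussian noise. We also evaluate the conditional mean squared error that was left to simulation in \cite{PV} (Theorem \ref{th:stat}).
\item We show that the order $\delta\sqrt{\delta+h}$ is optimal throughout the range of $h$, and that \cite[Theorem 4]{PV} does not hold without modification (Theorem \ref{th:sharp}).
\end{itemize}

\section{Mathematical Modeling}

Let $\Theta$ be the circle $\bbR/2\pi\mathbb Z$ or a compact interval. The \emph{manifold} $a:\Theta\to\bbC^m$ is of class $C^4$, and its values span $\bbC^m$. With $T$ snapshots, amplitudes are rows in $\bbC^{1\times T}$ and data are matrices in $\bbC^{m\times T}$. Both spaces carry the real inner product $\ip{X}{Y}=\Re\operatorname{tr}(X^HY)$. Their norms are written $|\cdot|$ and $\|\cdot\|$, respectively.

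A \emph{decomposition} is a finite set $A=\{(\vartheta_j,v_j)\}$ of distinct indexes with nonzero amplitudes. We always write $w_j=|v_j|$ and $u_j=v_j/w_j$. For a column-valued function $b$ on $\Theta$, put
\[
b[A]=\sum_j b(\vartheta_j)v_j,\qquad \|A\|=\sum_j w_j .
\]
The true decomposition is $A_0=\{(\theta_l,s_l)\}_{l=1}^n$, with $n\ge1$ and interior indexes. Let $p_l=|s_l|$ and $\gamma_l=s_l/p_l$. We observe $X_0+N$, where $X_0=a[A_0]$.

\subsection{LASSO and CLASS}

A \emph{grid of mesh $h$} is a finite set $G\subset\Theta$ whose consecutive points are at most $h$ apart and which contains the end points of $\Theta$, if any. We also allow $G=\Theta$ with $h=0$, which is CLASS. An \emph{estimate} $\hat A$ is any minimizer of
\begin{equation}\label{eq:lasso}
\tfrac12\|X_0+N-a[A]\|^2+\lambda\|A\|
\end{equation}
over decompositions with indexes in $G$. For $Z\in\bbC^{m\times T}$, define
\[
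\eta_Z(\theta)=a(\theta)^HZ,\qquad q_Z=1-|\eta_Z|^2,\qquad K_G=\{Z: q_Z\ge0\text{ on }G\}.
\]
We use two standard facts from convex duality \cite{BTR,PV}. The atomic norm is
\begin{equation}\label{eq:atomic}
\phi_G(X)=\min\{\|A\|: a[A]=X,\ A\text{ on }G\}=\max_{Z\in K_G}\ip ZX .
\end{equation}
Moreover, put $\hat V=a[\hat A]-X_0$ and $\hat Z=(N-\hat V)/\lambda$. A decomposition $\hat A$ on $G$ is an estimate if and only if
\begin{equation}\label{eq:kkt}
\hat Z\in K_G\quad\text{and}\quad \eta_{\hat Z}(\vartheta_j)=u_j\ \text{ for all }j .
\end{equation}
Estimates exist, and all of them share $\hat V$ and the dual verifier $\hat Z$.

\subsection{Strict Consistency}

For amplitude errors $\sigma_l\in\bbC^{1\times T}$ and shifts $\pi_l\in\bbR$, let
\[
J(\bsigma,\bpi)=\sum_l\big(a(\theta_l)\sigma_l+\pi_l\,a'(\theta_l)s_l\big),
\]
and let $\cT$ be the range of $J$. Define
\[
\cH=\{Z:\eta_Z(\theta_l)=\gamma_l,\ \ip{\eta_Z'(\theta_l)}{\gamma_l}=0\text{ for all }l\},\qquad F=\cH\cap K_\Theta .
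\]
When nonempty, $\cH$ is a translate of $\cT^\perp$. The compact convex set $F$ consists of the certificates of $A_0$, and is nonempty exactly when $\|A_0\|=\phi_\Theta(X_0)$.

Let $d(\theta)$ be the distance from $\theta$ to $\{\theta_1,\dots,\theta_n\}$. For $Z\in\cH$, the function $Q_Z=q_Z/d^2$ extends continuously to $\Theta$. Its value at $\theta_l$ is $2c_l(Z)$, where
\[
c_l(Z)=\tfrac14q_Z''(\theta_l)=-\tfrac12\ip{\eta_Z''(\theta_l)}{\gamma_l}-\tfrac12|\eta_Z'(\theta_l)|^2 .
\]
On $\cH$, $Q_Z(\theta)$ is a concave quadratic function of $Z$ whose coefficients are continuous in $\theta$.

\begin{definition}
$A_0$ is \emph{strictly consistent} if $J$ is injective and $\min_\Theta Q_{Z^\circ}>0$ for some $Z^\circ\in\cH$.
\end{definition}

We assume this throughout, except in Lemma \ref{lem:dual}b, which explains why it is needed. The non-degenerate source condition of \cite{DP15} requires in addition that the element of $F$ of least norm can serve as $Z^\circ$.

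\subsection{The Sensor Array Example}

The Uniform Linear Array (ULA) has $a(\theta)=(e^{ij\theta})_{j=j_0}^{j_0+m-1}$ on the circle, where $\theta$ is the electrical angle and $j_0$ is an integer. Here $J$ is injective whenever $2n\le m$. For $T=1$ and $m=2f_c+1\ge257$, a certificate $Z^\circ$ exists for all amplitudes once the sources are $4\pi/f_c$ apart \cite{CFG14,CFG13}.

\section{Linearization of LASSO and CLASS}

Positive constants $C,c,h_0$ and those implied by $O(\cdot)$ depend on $a$, $A_0$ and any objects declared fixed. They never depend on $N$, $\lambda$, the grid or the choice of estimate.

Fix disjoint windows $U_l=[\theta_l-\rho,\theta_l+\rho]$ in the interior of $\Theta$. The components of a decomposition in $U_l$ form its $l$th \emph{cloud}, with offsets $x_j=\vartheta_j-\theta_l$. As in \cite{PV}, the cloud parameters are
\begin{equation}\label{eq:cloud}
\hat\sigma_l=\sum_{\vartheta_j\in U_l}v_j-s_l,\qquad \hat\pi_l=\frac1{p_l}\sum_{\vartheta_j\in U_l}w_jx_j .
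\end{equation}

\subsection{The Completed Criterion}

A cloud of width $\sqrt\delta$ changes the fit by order $\delta$ even if $\hat\sigma_l$ and $\hat\pi_l$ vanish. We therefore add two variables. The \emph{spread} $\kappa_l$ stands for $\sum w_jx_j^2$, and the \emph{twist} $\beta_l$ stands for $\sum w_jx_j(u_j-\gamma_l)$. A grid forces some spread. If $\theta_l-x_l^-$ and $\theta_l+x_l^+$ are the nearest points of $G$ on the two sides of $\theta_l$, set
\[
k_l=p_l\,x_l^-x_l^+\le p_lh^2/4 ,
\]
with $x_l^\pm=0$ when $\theta_l\in G$.

\begin{definition}
Let $k\in[0,\infty)^n$. A \emph{perturbation} $D$ consists of $(\sigma_l,\pi_l,\kappa_l,\beta_l)_{l=1}^n$ and a decomposition $\bar A$ of \emph{false alarms} with indexes in $\Theta\setminus\{\theta_1,\dots,\theta_n\}$. We require $\kappa_l\ge k_l$ and $\ip{\beta_l}{\gamma_l}=0$, and also $\beta_l=0$ if $\kappa_l=0$. With the convention $0/0=0$, put
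\begin{align}
b[D]&=\sum_l\Big(b(\theta_l)\sigma_l+b'(\theta_l)(\pi_ls_l+\beta_l)+\frac{\kappa_l}2b''(\theta_l)\gamma_l\Big)+b[\bar A],\label{eq:bD}\\
L(D)&=\sum_l\Big(\ip{\gamma_l}{\sigma_l}+\frac{|\beta_l|^2}{2\kappa_l}\Big)+\|\bar A\| .\nonumber
\end{align}
The \emph{completed criterion} with data $(N,\lambda,k)$ is
\begin{equation}\label{eq:g}
g(D)=\tfrac12\|N-a[D]\|^2+\lambda L(D).
\end{equation}
\end{definition}

The criterion of \cite{PV}, which we call $g_0$, is obtained by setting all $k_l$, $\kappa_l$ and $\beta_l$ to zero. To describe the minimizers of $g$, define
\begin{align}
\psi_k(V)&=\max_{Z\in F}\Big(\ip ZV+\sum_lk_lc_l(Z)\Big),\label{eq:psi}\\
\Gamma_Z(D)&=L(D)-\ip Z{a[D]}-\sum_lk_lc_l(Z).\nonumber
\end{align}

\begin{lemma}\label{lem:dual}
{\bf a)} For every $V$, $\psi_k(V)=\min\{L(D):a[D]=V\}$. The criterion $g$ has minimizers. A perturbation $D$ is one if and only if $Z=(N-a[D])/\lambda$ lies in $F$ and $\Gamma_Z(D)=0$. All minimizers share $V_*=a[D]$ and
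\begin{equation}\label{eq:Zstar}
Z_*=\frac{N-V_*}\lambda=\mathop{\rm argmax}_{Z\in F}\Big(\ip ZN-\frac\lambda2\|Z\|^2+\sum_lk_lc_l(Z)\Big).
\end{equation}

{\bf b)} If $F\ne\emptyset$ but $A_0$ is not strictly consistent, then for all data the set of minimizers of $g$ is empty or contains a half-line.
\end{lemma}
\begin{proof}
See Appendix \ref{app:dual}.
\end{proof}

For $k=0$, \eqref{eq:Zstar} says that $Z_*$ is the projection $\Pi_F(N/\lambda)$.

\subsection{Expansion of the Atomic Norm}

The next result connects \eqref{eq:lasso} to \eqref{eq:g}. It makes no assumption on the certificate that attains \eqref{eq:psi}.

\begin{theorem}\label{th:norm}
For every grid of mesh $h\le h_0$ and every $V$, with $r=\|V\|+h^2$,
\[
\big|\phi_G(X_0+V)-\|A_0\|-\psi_k(V)\big|\le Cr(r+h).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:norm}.
\end{proof}

\subsection{First Order Linearization}

Since the order of $\hat A$ varies, we compare it with a perturbation through a fixed column-valued function $b$, called a \emph{probe}. By \eqref{eq:bD}, localized probes equal to $1$, $\theta-\theta_l$ and $(\theta-\theta_l)^2$ near $\theta_l$ read $\sigma_l$, $\pi_ls_l+\beta_l$ and $\kappa_l\gamma_l$, together with any false alarms in their support. Probes that vanish near the sources read only the false alarms. Any finite number of probes can be stacked into one.

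\begin{theorem}\label{th:main}
Let $N$ and $\lambda>0$ be arbitrary, let $h\le h_0$, and put $\delta=\|N\|+\lambda+h^2$. The following hold for every estimate $\hat A$.

{\bf a)} The fit and the dual verifier satisfy
\begin{equation}\label{eq:main}
\|\hat V-V_*\|=\lambda\|\hat Z-Z_*\|\le C\sqrt{\lambda\delta(\delta+h)}\le C\delta\sqrt{\delta+h}.
\end{equation}

{\bf b)} Fix a $C^4$ probe $b$. There are $N'$, $k'$ and a minimizer $D$ of the criterion with data $(N',\lambda,k')$ such that, uniformly as $\delta\to0$,
\[
\|N'-N\|+|k'-k|+\|b[\hat A]-b[A_0]-b[D]\|=o(\delta).
\]
Suppose further that $\delta\to0$ and $(N,\lambda,k)/\delta\to(W,\ell,\bar k)$ with $\ell>0$. Then $(b[\hat A]-b[A_0])/\delta$ is bounded, and each of its cluster points equals $b[D]$ for a minimizer $D$ with data $(W,\ell,\bar k)$.

{\bf c)} Fix $\epsilon>0$, and suppose that $\lambda\ge\epsilon\delta$ and $\min_lc_l(Z_*)\ge\epsilon$. For a window radius $\rho=\rho(\epsilon)$ and all small $\delta$, each cloud consists of one index or of two adjacent grid points. For CLASS it consists of one index.

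{\bf d)} Let $a$ be a ULA. Fix a $C^\infty$ probe $b$ and a compact set $\cC\subset F$ on which $q_Z$ has at most $2(m-n)$ zeros in $\Theta$, counted with multiplicity. If $Z_*\in\cC$ and $\delta$ is small, every minimizer $D_*$ of $g$ satisfies
\begin{equation}\label{eq:rate1}
\|b[\hat A]-b[A_0]-b[D_*]\|\le C\delta\sqrt{\delta+h}.
\end{equation}
If the hypotheses of c) also hold, then with the windows of c),
\begin{equation}\label{eq:rate2}
\|b[\hat A]-b[A_0]-b[D_*]\|+\sum_l\big(|\hat\sigma_l-\sigma_{*l}|+|\hat\pi_l-\pi_{*l}|\big)\le C\delta(\delta+h).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

In the regime $h=O(\delta)$ of \cite{PV}, the two rates are $\delta^{3/2}$ and $\delta^2$. A mesh $h=o(\sqrt\delta)$ has no first order effect, and a mesh of order $\sqrt\delta$ acts only through $k$. Part d) allows false alarms to appear, vanish or merge. When all zeros are double, it admits up to $m-2n$ of them. For a single source, its zero count excludes only $q_Z\equiv0$.

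\section{Statistical Results}

Now let $N=\nu W$, where $W$ has independent standard circular Gaussian entries. Let $\lambda=\ell\nu$ with $\ell>0$ fixed, choose the estimates measurably, and let $\nu\to0$.

Let NFA (no false alarm) be the event that all clouds have the form in Theorem \ref{th:main}c and no index lies outside the fixed windows. Let $\Sigma$ be the $\bpi$-block of $\frac12(J^*J)^{-1}$, so that $\nu^2\Sigma$ is the deterministic Cram\'er--Rao bound \cite{SN}. The point $\Pi_\cH(0)$ lies in $\cT$, and we write $\bpi_0$ for the $\bpi$-part of $-J^{-1}\Pi_\cH(0)$.

\begin{theorem}\label{th:stat}
{\bf a)} If $a$ is real analytic, then CLASS satisfies $\mathbb E\|\hat V-V_*\|\le C\nu^2$.

{\bf b)} For any manifold and any grids with $h^2=o(\nu)$,
\[
\Pr({\rm NFA})\to\Pr\big(\Pi_\cH(W/\ell)\in F\big)>0 .
\]
Given NFA, $\hat\bpi/\nu$ converges in law to $\mathcal N(\ell\bpi_0,\Sigma)$, and
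\[
\nu^{-2}\,\mathbb E(\hat\bpi\hat\bpi^T\mid{\rm NFA})\to\Sigma+\ell^2\bpi_0\bpi_0^T .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:stat}.
\end{proof}

Part a) shows that the worst case in \eqref{eq:main} is rare, whatever the number of false alarms. In b), the limiting event is the no-false-alarm condition of \cite{PV}. It depends only on the noise orthogonal to $\cT$, which is why conditioning on it is harmless. The same independence is used in selective inference for finite dictionaries \cite{Lee}.

\section{Sharpness Results}

We finally test Theorem \ref{th:main} on two scenarios in which the estimate can be written down exactly.

\begin{theorem}\label{th:sharp}
Let $a(\theta)=(e^{ij\theta})_{j=-2}^2$, $T=1$ and $\lambda=t$, with $t>0$ small. Both choices of $A_0$ below are strictly consistent.

{\bf a)} Take unit amplitudes at $\pm\pi/2$. For every $0\le h\le\sqrt t$, there are a grid of mesh $h$ and a noise $N=O(t)$ such that the estimate is unique and
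\[
\|\hat V-V_*\|\ge c\,t\sqrt{t+h}.
\]
Here $c_l(Z_*)\ge c$, and $q_{Z_*}\to\sin^22\theta$ as $t\to0$. The criteria $g$ and $g_0$ have the same minimizers. Each minimizer has a false alarm of magnitude at least $ct$ at $\theta=\pi$, while the estimate has no index within distance $1$ of that point.

{\bf b)} Take a unit amplitude at $0$. There are grids of mesh $t$ and noises with $N/t\to W$ for which the unique estimate has four amplitudes $1/4$, located at $\pm\sqrt t$ and $\pm(\sqrt t+t)$. For the data $(W,1,0)$, the criterion $g_0$ has no minimizer, and every minimizer of $g$ has $\kappa_1=1$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

In a) we have $\delta\asymp t$, so \eqref{eq:main} is optimal for $\lambda\asymp\delta$ at every mesh. The limit $\sin^22\theta$ has $8=2(m-n)+2$ zeros, so the zero count for \eqref{eq:rate2} cannot be raised in general. The misplaced false alarm shows that $N'$ cannot be replaced by $N$ in Theorem \ref{th:main}b while keeping $k'=k$. For $h=t$, it contradicts the uniform $o(\delta)$ agreement asserted in \cite[Theorem 4a]{PV}. Part b) shows that the spread is needed even on fine grids. It also shows that, for windows of fixed radius, the two-component property of \cite[Theorem 4b]{PV} requires a hypothesis such as that of Theorem \ref{th:main}c.

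\section{Concluding Remarks}

Once spread and twist are included, one convex criterion describes the high-SNR error of LASSO and CLASS at every ratio of noise to regularization. On fine grids the worst-case remainder of the fit has order exactly $\delta^{3/2}$. For CLASS with an analytic manifold, its mean in Gaussian noise is of second order.

Our constants are for a fixed array and fixed sources, and we have not tracked their growth with $m$ or $n$. Outside Theorem \ref{th:main}d, the parameters are identified to first order without a rate. We also do not know whether \eqref{eq:rate1} can be improved when a source splits.

\appendices

\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}

For a unit row $u$,
\begin{equation}\label{eq:id}
1-\ip{\eta_Z(\theta)}u=\tfrac12q_Z(\theta)+\tfrac12|\eta_Z(\theta)-u|^2 .
\end{equation}
Using this and completing the square in $\beta_l$, we get for $Z\in\cH$
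\begin{equation}\label{eq:gap}
\Gamma_Z(D)=\sum_l\Big((\kappa_l-k_l)c_l(Z)+\frac{|\beta_l-\kappa_l\eta_Z'(\theta_l)|^2}{2\kappa_l}\Big)
+\frac12\sum_{\bar A}w_j\big(q_Z(\vartheta_j)+|\eta_Z(\vartheta_j)-u_j|^2\big).
\end{equation}
All terms are non-negative when $Z\in F$. Hence $L(D)\ge\psi_k(a[D])$.

a) Let $Z$ attain \eqref{eq:psi}. This is a concave program on $\cH$ with the constraint $\min_\theta Q_Z(\theta)\ge0$, and $Z^\circ$ is a Slater point. The superdifferential of the minimum is the convex hull of the gradients at the minimizing indexes. Thus $V+\sum_lk_l\nabla c_l(Z)$ equals, modulo $\cT$, a finite non-negative combination of vectors $-\nabla Q_Z(\theta)$ with $Q_Z(\theta)=0$. Modulo $\cT$, these gradients in $Z$ are
\[
-\nabla Q_Z(\theta)=\frac{2a(\theta)\eta_Z(\theta)}{d(\theta)^2}\ \text{ if }d(\theta)>0,\qquad
-\tfrac12\nabla Q_Z(\theta_l)=-\nabla c_l(Z)=\tfrac12a''(\theta_l)\gamma_l+a'(\theta_l)\eta_Z'(\theta_l).
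\]
So $V=a[D]$ for a perturbation with $\beta_l=\kappa_l\eta_Z'(\theta_l)$, $(\kappa_l-k_l)c_l(Z)=0$, and $u_j=\eta_Z(\vartheta_j)$ on $\bar A$. By \eqref{eq:gap}, $\Gamma_Z(D)=0$, that is, $L(D)=\psi_k(V)$.

Minimizing $g$ therefore amounts to minimizing the strongly convex function
\[
\Phi_*(V)=\tfrac12\|N-V\|^2+\lambda\psi_k(V)
\]
and choosing $D$ with $a[D]=V_*$ and $L(D)=\psi_k(V_*)$. The optimality condition is $(N-V_*)/\lambda\in\partial\psi_k(V_*)$. As the $c_l$ are concave, this subdifferential is the set of maximizers in \eqref{eq:psi}. This gives the stated characterization, and it is also the optimality condition of \eqref{eq:Zstar}.

b) We find a nonzero perturbation $D_0$ for $k=0$ with $a[D_0]=0$ and $L(D_0)=0$. If $J$ is not injective, take a nonzero element of its kernel and apply \eqref{eq:gap} with any $Z\in F$. Otherwise, every $Z\in F$ maximizes $\min_\theta Q_Z(\theta)$ over $\cH$, with value zero. A convex combination of the active gradients then lies in $\cT$, and the construction in a) gives $D_0$. Since $L$ is subadditive and positively homogeneous, $g(D+tD_0)\le g(D)$ for all $D$ and $t\ge0$.

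\section{Proof of Theorem \ref{th:norm}}\label{app:norm}

For $Z\in K_G$, linear interpolation gives $\|\eta_Z\|_\infty\le1+Ch^2\|Z\|$. Also $\|Z\|\le C\|\eta_Z\|_\infty$, because $a$ spans $\bbC^m$. Hence, for $h\le h_0$, the sets $K_G$ are uniformly bounded and
\begin{equation}\label{eq:KG}
K_G\subset(1+Ch^2)K_\Theta,\qquad \phi_G(X_0+V)\le\|A_0\|+C(\|V\|+h^2).
\end{equation}
By \eqref{eq:id}, every $Z$ satisfies
\begin{equation}\label{eq:Delta}
\Delta(Z):=\|A_0\|-\ip Z{X_0}=\tfrac12\sum_lp_l\big(q_Z(\theta_l)+|\eta_Z(\theta_l)-\gamma_l|^2\big).
\end{equation}
We need one dual and one primal estimate. The second is of the type used in \cite{CFG13,ACG}.

\begin{lemma}\label{lem:eb}
Every $Z\in K_\Theta$ satisfies $\operatorname{dist}(Z,F)\le C\sqrt{\Delta(Z)}$.
\end{lemma}
\begin{proof}
Let $q(x)=q_Z(\theta_l+x)\ge0$ and $R(x)=(q(x)-q(0)-q'(0)x)/x^2$. We first show that
\begin{equation}\label{eq:FP}
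|q'(0)|\le C\sqrt{q(0)},\qquad R(x)\ge-C\sqrt{q(0)}\quad(0<|x|\le\rho).
\end{equation}
Let $P_3$ be the cubic Taylor polynomial of $q$. Since $q$ is bounded in $C^4$ uniformly in $Z$, there is a constant $M$ with $|q-P_3|\le Mx^4$ for $|x|\le\rho$ and $|P_3|\le Mx^4$ for $|x|\ge\rho$. Dividing $q$ by $M$, we may take $M=1$. Then $P_3+x^4\ge0$ on $\bbR$, so
\[
P_3(x)+x^4=|\alpha+\zeta x+\chi x^2|^2,\qquad \alpha=\sqrt{q(0)},\quad\zeta,\chi\in\bbC,\quad|\chi|=1 .
\]
Comparing coefficients shows that $\zeta$ is bounded, that $|q'(0)|\le2\alpha|\zeta|$, and that
\[
R(x)\ge|\zeta|^2-2\alpha-2|\zeta||x|-x^2=(|\zeta|-|x|)^2-2x^2-2\alpha .
\]
This is at least $-4\alpha$ if $|\zeta|\ge3|x|$ or $x^2\le\alpha$. In the remaining case, $q(x)\ge0$ gives $R(x)\ge-\alpha^2/x^2-2\alpha|\zeta|/|x|\ge-7\alpha$. This proves \eqref{eq:FP}.

Write $\Delta=\Delta(Z)$. By \eqref{eq:Delta}, \eqref{eq:FP} and $q_Z'=-2\ip{\eta_Z'}{\eta_Z}$, the point $Z$ satisfies the linear equations defining $\cH$ up to $O(\sqrt\Delta)$. Its projection $Z_1$ on $\cH$ is thus within $C\sqrt\Delta$ of $Z$, and $\|q_{Z_1}-q_Z\|_{C^2}\le C\sqrt\Delta$. It follows that $Q_{Z_1}\ge-C\sqrt\Delta$ everywhere: use \eqref{eq:FP} in the windows and $q_Z\ge0$ outside them. By concavity, $(1-t)Z_1+tZ^\circ\in F$ for $t=\min(1,C'\sqrt\Delta)$ with $C'$ large enough.
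\end{proof}

\begin{lemma}\label{lem:ap}
Suppose that $\|a[A]-X_0\|\le r$ and $\|A\|\le\|A_0\|+r$. Then
\begin{equation}\label{eq:ap1}
\sum_jw_jd(\vartheta_j)^2+\sum_l\Big(\sum_{\vartheta_j\in U_l}w_j|u_j-\gamma_l|^2+|\hat\sigma_l|+|\hat\pi_l|\Big)\le Cr .
\end{equation}
Moreover, for $C^2$ functions $b$ on $\Theta$ and $f$ on $U_l$,
\begin{equation}\label{eq:ap2}
\|b[A]-b[A_0]\|\le Cr\|b\|_{C^2},\qquad\Big|\sum_{\vartheta_j\in U_l}w_jf(\vartheta_j)-p_lf(\theta_l)\Big|\le Cr\|f\|_{C^2}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\|A\|-\ip{Z^\circ}{a[A]}\le Cr$. Apply \eqref{eq:id}, using $q_{Z^\circ}\ge cd^2$ and, on $U_l$, $|\eta_{Z^\circ}-\gamma_l|\le Cd$. This bounds the two quadratic sums in \eqref{eq:ap1}. It follows that the total weight outside the windows and the sums $\sum_{U_l}w_j|x_j||u_j-\gamma_l|$ are also $O(r)$. Taylor's formula now gives
\begin{equation}\label{eq:taylor}
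b[A]-b[A_0]=\sum_l\big(b(\theta_l)\hat\sigma_l+\hat\pi_lb'(\theta_l)s_l\big)+O(r\|b\|_{C^2}).
\end{equation}
Taking $b=a$ and using the injectivity of $J$ completes \eqref{eq:ap1}, and the first part of \eqref{eq:ap2} follows. For the second part, expand $f$ to first order and use
\[
\sum_{U_l}w_j=p_l+\ip{\hat\sigma_l}{\gamma_l}+\tfrac12\sum_{U_l}w_j|u_j-\gamma_l|^2=p_l+O(r).\qedhere
\]
\end{proof}

\emph{Upper bound.} Let $Z\in K_G$ attain $\phi_G(X_0+V)$. The linear interpolant of $q_Z$ between the grid neighbors of $\theta_l$ is non-negative. At $\theta_l$ it equals $q_Z(\theta_l)+\frac12x_l^-x_l^+q_Z''(\theta_l)+O(h^3)$. So \eqref{eq:Delta} gives, for some $\Delta_0\ge0$,
\[
\Delta(Z)=\Delta_0-\tfrac14\sum_lk_lq_Z''(\theta_l)+O(h^3).
\]
Apply Lemma \ref{lem:eb} to $Z/(1+Ch^2)\in K_\Theta$, at which $\Delta\le\Delta_0+C'h^2$. We obtain $Z'\in F$ with $\|Z-Z'\|\le C(\sqrt{\Delta_0}+h)$. Since $\|V\|+|k|\le Cr$ and $h^3\le rh$,
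\begin{align*}
\phi_G(X_0+V)-\|A_0\|&=\ip ZV-\Delta(Z)\\
&\le\ip{Z'}V+\sum_lk_lc_l(Z')+Cr(\sqrt{\Delta_0}+h)-\Delta_0\le\psi_k(V)+C'r(r+h).
\end{align*}

\emph{Lower bound.} Let $A$ attain $\phi_G(X_0+V)$, and let $Z\in F$ attain $\psi_k(V)$. By \eqref{eq:id},
\[
\|A\|-\|A_0\|-\ip ZV=\|A\|-\ip Z{a[A]}\ge\tfrac12\sum_l\sum_{U_l}w_jx_j^2Q_Z(\vartheta_j).
\]
No grid offset lies strictly between $-x_l^-$ and $x_l^+$, so $x_j^2\ge(x_l^+-x_l^-)x_j+x_l^-x_l^+$. The function $Q_Z$ is non-negative, and it is bounded in $C^2(U_l)$ because $a\in C^4$. By \eqref{eq:KG}, we may apply \eqref{eq:ap2} to $Q_Z$ and to $(\theta-\theta_l)Q_Z$. The right side above is then at least
\[
\tfrac12\sum_lk_lQ_Z(\theta_l)-Chr=\sum_lk_lc_l(Z)-Chr ,
\]
which proves the theorem.

\section{Proof of Theorem \ref{th:main}}\label{app:main}

Put $\tau=\delta+h$, $\hat\eta=\eta_{\hat Z}$, $\eta_*=\eta_{Z_*}$ and $q_*=q_{Z_*}$.

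\subsection{Part a)}
Both $\hat Z$ and $Z_*$ are bounded, so $\hat V$ and $V_*$ are $O(\delta)$. The point $\hat V$ minimizes
\[
\Phi_G(V)=\tfrac12\|N-V\|^2+\lambda(\phi_G(X_0+V)-\|A_0\|).
\]
By Theorem \ref{th:norm}, $|\Phi_G-\Phi_*|\le C\lambda\delta\tau$ at $\hat V$ and at $V_*$. Hence
\begin{equation}\label{eq:values}
|\min\Phi_G-\min\Phi_*|\le C\lambda\delta\tau ,
\end{equation}
and $\Phi_*(\hat V)-\Phi_*(V_*)\le C\lambda\delta\tau$. As $Z_*$ attains $\psi_k(V_*)$, the last inequality reads
\begin{equation}\label{eq:breg}
\tfrac12\|\hat V-V_*\|^2+\lambda\Big(\psi_k(\hat V)-\ip{Z_*}{\hat V}-\sum_lk_lc_l(Z_*)\Big)\le C\lambda\delta\tau .
\end{equation}
The bracket is non-negative by \eqref{eq:psi}, and \eqref{eq:main} follows.

\subsection{Part b)}
Let $\hat B=b[\hat A]-b[A_0]$. Since $\|\hat A\|=\phi_G(X_0+\hat V)$, \eqref{eq:KG} and Lemma \ref{lem:ap} give $\hat B=O(\delta)$.

Stack $a$ and $b$ into a manifold $\tilde a$, regarded as a map into its complex span. Then $A_0$ is strictly consistent for $\tilde a$, because injectivity is inherited and the function $\eta_{Z^\circ}$ is still available. Also, $\hat A$ has least norm among the decompositions of $\tilde a[\hat A]$ on $G$, since it has least norm under the weaker constraint given by $a$. Let $\tilde\psi_k$ be \eqref{eq:psi} for $\tilde a$. Applying Theorem \ref{th:norm} to both manifolds gives, for small $\delta$,
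\begin{equation}\label{eq:aug}
|\tilde\psi_k(\hat V,\hat B)-\psi_k(\hat V)|\le C\delta\tau .
\end{equation}

Take any sequence of problems and estimates with $\delta\to0$. Along a subsequence, $(\hat V,\hat B,k)/\delta\to(V,B,\bar k)$ and $Z_*\to Z\in F$. The functions $\psi$ and $\tilde\psi$ are continuous and positively homogeneous, jointly in $k$ and their arguments. Hence $\tilde\psi_{\bar k}(V,B)=\psi_{\bar k}(V)$. Lemma \ref{lem:dual} for $\tilde a$ gives a perturbation $D$ for $\bar k$ with
\[
a[D]=V,\qquad b[D]=B,\qquad L(D)=\psi_{\bar k}(V).
\]
By a), $V_*/\delta\to V$, so $Z$ attains $\psi_{\bar k}(V)$ and $\Gamma_Z(D)=0$.

By Lemma \ref{lem:dual}, $\delta D$ is a minimizer for $N'=\delta V+\lambda Z$ and $k'=\delta\bar k$. Furthermore,
\[
N'-N=\delta V-V_*+\lambda(Z-Z_*)=o(\delta),
\]
and $k'-k$ and $\hat B-b[\delta D]$ are $o(\delta)$ as well. Every sequence has such a subsequence, which proves the uniform statement. If $(N,\lambda)/\delta\to(W,\ell)$, then $W=V+\ell Z$, so $D$ is a minimizer for $(W,\ell,\bar k)$.

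\subsection{Part c)}
By a), $\|\hat Z-Z_*\|\le C\sqrt\tau$. Since $q_*''(\theta_l)\ge4\epsilon$ and third derivatives are bounded, both $q_*$ and $q_{\hat Z}$ are strictly convex on $U_l$ for a suitable $\rho(\epsilon)$ and small $\delta$. By \eqref{eq:kkt}, the indexes of $\hat A$ are zeros of $q_{\hat Z}$. There are at most two zeros in $U_l$. Between two zeros $q_{\hat Z}$ is negative, so no point of $G$ lies between them. Finally, the cloud is nonempty, since its weight is $p_l+O(\delta)$ by \eqref{eq:ap2}.

\subsection{Part d)}
For a row-valued function $f$, write $\ip fA=\sum_j\ip{f(\vartheta_j)}{v_j}$ and
\[
\ip fD=\sum_l\Big(\ip{f(\theta_l)}{\sigma_l}+\ip{f'(\theta_l)}{\pi_ls_l+\beta_l}+\frac{\kappa_l}2\ip{f''(\theta_l)}{\gamma_l}\Big)+\ip f{\bar A}.
\]
Each real coordinate of $b[\cdot]$ equals $\ip f\cdot$ for a fixed smooth $f$, and $\ip{\eta_Y}\cdot=\ip Y{a[\cdot]}$.

\emph{Step 1: interpolation.} We claim that, for a fixed $C^\infty$ function $f$ and every $Z\in\cC$, there is a matrix $Y$ with
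\begin{equation}\label{eq:interp}
\|Y\|\le C,\qquad |f-\eta_Y|\le C\,d\sqrt{q_Z}\quad\text{on }\Theta .
\end{equation}
By compactness, it suffices to treat $Z\in F$ near a given $Z_0\in\cC$. Surround each real zero of $q_{Z_0}$ by a small complex disc. By Rouch\'e's theorem, the trigonometric polynomial $q_Z$ has as many zeros in this disc as $q_{Z_0}$. Since $q_Z\ge0$ on the real line, they form pairs $\zeta,\bar\zeta$. Dividing $q_Z$ by the corresponding linear factors leaves a function whose modulus is uniformly bounded below, by the minimum modulus principle.

Take one node $\Re\zeta$ from each pair, and add the nodes $\theta_1,\dots,\theta_n$. This gives at most $m$ nodes $t_j$, possibly repeated. Since $|\theta-\zeta|\ge|\theta-\Re\zeta|$ for real $\theta$, and $q_Z$ is bounded below on the rest of $\Theta$,
\[
\prod_j|e^{-i\theta}-e^{-it_j}|\le C\,d(\theta)\sqrt{q_Z(\theta)} .
\]
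The functions $e^{ij_0\theta}\eta_Y$ are exactly the row-valued polynomials of degree less than $m$ in $z=e^{-i\theta}$. Expand $e^{ij_0\theta}f=\sum_{j\in\mathbb Z}f_jz^j$, with rapidly decreasing coefficients. At nodes on the unit circle, the divided differences of $z^j$ of order at most $m$ are bounded by $C(1+|j|)^m$. Those of $e^{ij_0\theta}f$ are therefore uniformly bounded. Newton's interpolation formula at the nodes $e^{-it_j}$, with its remainder, gives \eqref{eq:interp}.

From now on take $Z=Z_*$ and $\tilde f=f-\eta_Y$. Then $\tilde f$ and $\tilde f'$ vanish at each $\theta_l$, and $|\tilde f''(\theta_l)|\le C\sqrt{c_l(Z_*)}$.

\emph{Step 2: proof of \eqref{eq:rate1}.} For any perturbation $D$, \eqref{eq:gap} and the Cauchy--Schwarz inequality give
\begin{align*}
\Big|\ip{\tilde f}D-\sum_l\frac{k_l}2\ip{\tilde f''(\theta_l)}{\gamma_l}\Big|
&\le C\sum_l(\kappa_l-k_l)\sqrt{c_l(Z_*)}+C\sum_{\bar A}w_jd(\vartheta_j)\sqrt{q_*(\vartheta_j)}\\
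&\le C\sqrt{\Gamma_{Z^\circ}(D)\,\Gamma_{Z_*}(D)} .
\end{align*}
For $D_*$ the right side is zero. By \eqref{eq:aug} and Lemma \ref{lem:dual} for $\tilde a$, there is also a perturbation $D$ with $a[D]=\hat V$, $b[D]=\hat B$ and $L(D)\le\psi_k(\hat V)+C\delta\tau$. It satisfies $\Gamma_{Z^\circ}(D)\le C\delta$, and \eqref{eq:breg} gives $\Gamma_{Z_*}(D)\le C\delta\tau$. Hence
\[
|\ip fD-\ip f{D_*}|\le\|Y\|\,\|\hat V-V_*\|+C\delta\sqrt\tau\le C'\delta\sqrt\tau .
\]

\emph{Step 3: expansion of the clouds.} Assume now the hypotheses of c). By \eqref{eq:gap}, $D_*$ has $\kappa_{*l}=k_l$ and $\beta_{*l}=k_l\eta_*'(\theta_l)$. Its false alarms $\bar A_*$ lie at zeros of $q_*$, hence outside the windows. Since $\Gamma_{Z^\circ}(D_*)\le C\delta$, we get $\|\bar A_*\|\le C\delta$.

By Lemma \ref{lem:ap}, the $l$th cloud of $\hat A$ has weight $p_l+O(\delta)$ and weighted mean offset $\bar x=O(\delta)$. By c), its offsets are $O(\tau)$, and so $\sum_{U_l}w_j|x_j|^3=O(\delta\tau)$. Let $I$ be the piecewise linear interpolant of $x^2$ at the grid offsets, or $I(x)=x^2$ for CLASS. Then $I(0)=x_l^-x_l^+$, and the slope of $I$ between $0$ and $\bar x$ is $O(\tau)$. Using c) again,
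\[
\sum_{U_l}w_jx_j^2=I(\bar x)\sum_{U_l}w_j=k_l+O(\delta\tau).
\]

Since $v_j=w_j\hat\eta(\vartheta_j)$, Lemma \ref{lem:ap} gives the first of the relations
\begin{equation}\label{eq:near}
\hat\eta(\theta_l)-\gamma_l=O(\delta),\qquad\ip{\hat\eta'(\theta_l)}{\gamma_l}=O(\tau).
\end{equation}
For the second, $q_{\hat Z}$ vanishes at an index of the cloud and is non-negative at both of its grid neighbors. Thus $q_{\hat Z}'$ has a zero within $h$ of that index, and $q_{\hat Z}'(\theta_l)=O(\tau)$. For CLASS the index itself is such a zero.

Expanding $\hat\eta$ at $\theta_l$ now gives
\[
\sum_{U_l}x_jv_j=\hat\pi_ls_l+k_l\hat\eta'(\theta_l)+O(\delta\tau),\qquad\sum_{U_l}x_j^2v_j=k_l\gamma_l+O(\delta\tau).
\]
Let $\hat A_{\rm far}$ be the part of $\hat A$ outside the windows, and put $\mathcal R(f)=\ip f{\hat A}-\ip f{A_0}-\ip f{D_*}$. Taylor's formula for $f$ yields
\begin{align}
\mathcal R(f)={}&\sum_l\Big(\ip{f(\theta_l)}{\hat\sigma_l-\sigma_{*l}}+(\hat\pi_l-\pi_{*l})\ip{f'(\theta_l)}{s_l}+k_l\ip{f'(\theta_l)}{(\hat\eta-\eta_*)'(\theta_l)}\Big)\nonumber\\
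&+\ip f{\hat A_{\rm far}}-\ip f{\bar A_*}+O(\delta\tau\|f\|_{C^3}).\label{eq:R}
\end{align}

\emph{Step 4: proof of \eqref{eq:rate2}.} Put
\[
\mu=\|\hat Z-Z_*\|,\qquad\Omega=\sum_{\hat A_{\rm far}}w_jq_*(\vartheta_j),\qquad E=\delta\mu+\sqrt{\delta\Omega}+\delta\tau .
\]
For a fixed smooth $f$, write $f=\eta_Y+\tilde f$ as in Step 1. We have $\mathcal R(\eta_Y)=-\lambda\ip Y{\hat Z-Z_*}$. In \eqref{eq:R} for $\tilde f$, only the remainder and the term $\ip{\tilde f}{\hat A_{\rm far}}=O(\sqrt{\delta\Omega})$ survive. Hence $|\mathcal R(f)|\le CE$. Choosing $f$ supported in $U_l$ with prescribed value and derivative at $\theta_l$, \eqref{eq:R} then gives
\[
|\hat\sigma_l-\sigma_{*l}|+|\hat\pi_l-\pi_{*l}|\le CE .
\]

It remains to show that $E\le C\delta\tau$. Apply \eqref{eq:R} to $f=\hat\eta-\eta_*$, for which $\mathcal R(f)=-\lambda\mu^2$. The terms on the right are bounded as follows.
\begin{enumerate}
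\item By \eqref{eq:near}, the first two terms in the sum are $O(\tau E)$. The third is non-negative.
\item By \eqref{eq:kkt} and \eqref{eq:id}, $\ip f{\hat A_{\rm far}}\ge\Omega/2$.
\item By \eqref{eq:KG}, $-\ip f{\bar A_*}=\|\bar A_*\|-\ip{\hat\eta}{\bar A_*}\ge-Ch^2\delta\ge-C\tau E$.
\item The remainder is $O(\delta\tau\mu)=O(\tau E)$.
\end{enumerate}
Thus $\lambda\mu^2+\Omega/2\le C\tau E$. Since $\lambda\ge\epsilon\delta$,
\[
E^2\le3(\delta^2\mu^2+\delta\Omega+\delta^2\tau^2)\le C\delta\tau E ,
\]
which completes the proof.

\section{Proof of Theorem \ref{th:stat}}\label{app:stat}

a) Let $H_\nu(W)=\min\Phi_\Theta-\min\Phi_*$, evaluated at $N=\nu W$ and $\lambda=\ell\nu$. As functions of $N$, both minima are Moreau envelopes, with continuous gradients $N-\hat V$ and $N-V_*$. Together with \eqref{eq:values}, which holds for all $N$, this gives
\[
\nabla H_\nu=\nu(V_*-\hat V),\qquad|H_\nu(W)|\le C\nu^3(1+\|W\|)^2 .
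\]

We use two facts from \cite{vdDM}. The real field with restricted analytic functions is o-minimal. In an o-minimal structure, the members of a definable family of sets have a uniformly bounded number of connected components. The sets $K_\Theta$ and $F$ are definable in this structure, and therefore so are $(\nu,W)\mapsto H_\nu(W)$ and its partial derivatives in $W$. Hence every line parallel to a real coordinate axis splits into at most $M$ intervals on which $H_\nu$ is monotone, with $M$ independent of the line and of $\nu$.

On a segment of such a line, the integral of the absolute partial derivative is at most $2M\sup|H_\nu|$. By Fubini's theorem, the integral of $\|\nabla H_\nu\|$ over $[-R,R]^{2mT}$ is at most $C\nu^3R^{2mT+1}$ for $R\ge1$. Summing over cubic shells gives
\[
\nu\,\mathbb E\|\hat V-V_*\|\le C\nu^3\sum_{R=1}^\infty R^{2mT+1}e^{-(R-1)^2}\le C'\nu^3 .
\]

b) Fix $W$ and put $Z_W=\Pi_\cH(W/\ell)$. Since $k/\nu\to0$, \eqref{eq:Zstar} and \eqref{eq:main} give
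\[
\hat Z\to\Pi_F(W/\ell),\qquad\hat V/\nu\to W-\ell\,\Pi_F(W/\ell).
\]
If $\min Q_{Z_W}>0$, then $\hat Z\to Z_W$. All zeros of $q_{\hat Z}$ approach the true indexes, and Theorem \ref{th:main}c shows that NFA holds for small $\nu$.

Conversely, suppose that NFA holds along a sequence $\nu\to0$. By Lemma \ref{lem:ap}, all offsets are $O(\nu+h)$, so $\sum w_jx_j^2=o(\nu)$. By \eqref{eq:ap1} and Cauchy--Schwarz, $\sum w_j|x_j||u_j-\gamma_l|=o(\nu)$ too. The expansion \eqref{eq:taylor} therefore improves to
\begin{equation}\label{eq:NFA}
\hat V=J(\hat\bsigma,\hat\bpi)+o(\nu).
\end{equation}
Hence $W/\ell-\Pi_F(W/\ell)\in\cT$, which means that $Z_W\in F$.

The set $\{Z\in\cH:\min Q_Z>0\}$ is nonempty and open in $\cH$. By concavity, it is the interior of $F$ in $\cH$. The boundary of a convex set has measure zero, and $Z_W$ is a nondegenerate Gaussian on $\cH$. So the indicator of NFA converges almost surely to that of $\{Z_W\in F\}$, an event of positive probability. Almost surely on this event, \eqref{eq:NFA} gives
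\[
(\hat\bsigma,\hat\bpi)/\nu\to J^{-1}\big(\Pi_\cT W-\ell\,\Pi_\cH(0)\big).
\]
The event depends only on $\Pi_{\cT^\perp}W$, which is independent of $\Pi_\cT W$. The covariance of $J^{-1}\Pi_\cT W$ is $\frac12(J^*J)^{-1}$, and the limit law follows. Lemma \ref{lem:ap} gives $|\hat\bpi|/\nu\le C(1+\|W\|)$, so the second moments converge by dominated convergence.

\section{Proof of Theorem \ref{th:sharp}}\label{app:sharp}

Write $x=\cos\theta$. The even functions $\eta_Z$ are exactly the complex polynomials of degree at most two in $x$. Also, $\ip YZ$ is the mean of $\Re(\overline{\eta_Y}\,\eta_Z)$ over the circle. Strict consistency follows from $2n\le5$, with $\eta_{Z^\circ}=1-x^2$ in a) and $\eta_{Z^\circ}=(1+x)/2$ in b).

\subsection{Part a)}
\emph{The estimate.} Let $(\alpha_1,\alpha)=(t,t)$ if $h\le t$, and $(\alpha_1,\alpha)=(0,h/4)$ otherwise. Thus $\alpha\asymp t+h$. Choose a grid of mesh $h$ containing $0$, $\pm\pi/2$ and $\pm\arccos(-\alpha_1)$. In the second case, choose it with no point satisfying $-2\alpha<x<0$, which is possible because $\arcsin(h/2)\le h$. In both cases $k=0$.

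Put $\xi=\sqrt\alpha/2$ and $\Lambda=(1+\alpha_1)(1+\alpha)$, and define $\hat Z$ by
\[
\eta_{\hat Z}=\hat P(x)=1-\frac2\Lambda(x+\alpha_1)(x+\alpha)+i\xi(x+\alpha_1)(1-x).
\]
Then $\hat P(-\alpha_1)=1$ and $\hat P(1)=-1$. For $x\ne-\alpha_1$,
\[
1-|\hat P|^2=(1-x)(x+\alpha_1)^2\Big[\frac{4(1+x+\alpha+\alpha_1)}{\Lambda^2}\cdot\frac{x+\alpha}{x+\alpha_1}-\xi^2(1-x)\Big].
\]
On the grid, $(x+\alpha)/(x+\alpha_1)\ge1/2$, so the bracket is at least $2\alpha/\Lambda^2-\alpha/2>0$.

Let $\hat A$ have amplitude $1$ at $\pm\arccos(-\alpha_1)$ and amplitude $-t$ at $0$. Set $N=\hat V+t\hat Z$, which is $O(t)$. By \eqref{eq:kkt}, $\hat A$ is an estimate. It is the only one, because $q_{\hat Z}$ has three zeros on $G$ and the corresponding vectors $a(\theta)$ are linearly independent.

\emph{The linearized solution.} Put $\mu=\|\hat Z-Z_*\|$. By \eqref{eq:main}, $\mu\le C\xi$. Both $N$ and $F$ are invariant under reversal of the sensors, and hence so is $Z_*=\Pi_F(N/t)$. Therefore
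\[
\eta_{Z_*}=P_*(x)=1+i\zeta_1x+\zeta_2x^2,\qquad\zeta_1\in\bbR,\ \zeta_2\in\bbC ,
\]
and $P_*\to1-2x^2$ as $t\to0$. The quadratic $(1-|P_*|^2)/x^2$ tends to $4(1-x^2)$. It is strictly concave and non-negative at $\pm1$, so it is positive on $(-1,1)$. This gives the claims on $c_l(Z_*)$ and $q_{Z_*}$.

By \eqref{eq:gap}, every minimizer of $g$ has zero spread and twist, so $g$ and $g_0$ have the same minimizers. The only possible false alarms are at $x=\pm1$, with amplitudes $tw_\pm P_*(\pm1)$ and $w_\pm\ge0$. Put $y_\pm=\Im P_*(\pm1)$ and $y=\max|y_\pm|$. A positive $w_\pm$ requires $|P_*(\pm1)|=1$. Since $\Re P_*(1)=\Re P_*(-1)$, it then requires $|y_\pm|=y$.

We test the identity $V_*-\hat V=t(\hat Z-Z_*)$ against elements $Y$ of $\cT^\perp$. The choice $\eta_Y=x^2$ gives $w_++w_-\to1$. Next take $\eta_Y=iS$, where $S$ is a real polynomial of degree at most two with $S(0)=0$. The amplitudes of $\hat A$ and $A_0$ are real, so $\ip Y{\hat V}=0$ and
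\begin{equation}\label{eq:test}
\frac1{2\pi}\int_0^{2\pi}S\,\Im(\hat P-P_*)\,d\theta=w_+y_+S(1)+w_-y_-S(-1).
\end{equation}
With $S=(x^2\pm x)/2$ we get $w_\pm y\le C\mu$, and hence $y\le C\mu$. On the other hand,
\[
\xi\le|\Im\hat P(-1)|\le y+C\mu .
\]
Thus $\mu\ge c\xi$, and $\|\hat V-V_*\|=t\mu\ge c't\sqrt{t+h}$.

Finally, take $S=\Im(\hat P-P_*)-\xi\alpha_1$. It vanishes at $0$, is $O(\xi)$, and has
\[
S(1)=-y_+-\xi\alpha_1,\qquad S(-1)=-y_--\xi(2-\alpha_1).
\]
Since $\alpha_1\le t$ and $y=O(\xi)$, \eqref{eq:test} gives
\[
\frac1{2\pi}\int_0^{2\pi}S^2\,d\theta+w_+y^2\le C(w_-+t)\xi^2 .
\]
If $w_+\ge1/2$, the left side is at least $c\xi^2$, because $|S(-1)|+y\ge\xi$ and $S$ has degree at most two. Then $w_-\ge c'$ for small $t$. If $w_+<1/2$, then $w_-\ge1/3$ for small $t$. In both cases the false alarm at $\theta=\pi$ has magnitude at least $ct$.

\subsection{Part b)}
Take a symmetric grid of mesh $t$ that contains $0$ and has $\sqrt t$ and $\sqrt t+t$ as adjacent points. Define
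\[
\eta_{\hat Z}=1-\tfrac14\big(x-\cos\sqrt t\big)\big(x-\cos(\sqrt t+t)\big).
\]
On the grid this function lies in $(0,1]$, and it equals $1$ exactly at the four stated points. Let $\hat A$ have amplitude $1/4$ at each of them, and set $N=\hat V+t\hat Z$. As in a), $\hat A$ is the unique estimate. Moreover,
\[
N/t\to W=\tfrac12a''(0)+Z_0,\qquad\eta_{Z_0}=1-\tfrac14(1-x)^2 .
\]
Here $Z_0\in F$, $c_1(Z_0)=0$, $\eta_{Z_0}'(0)=0$, and $q_{Z_0}>0$ away from $0$.

Consider the data $(W,1,0)$. By Lemma \ref{lem:dual}, the perturbation whose only nonzero entry is $\kappa_1=1$ minimizes $g$, and $Z_*=Z_0$. By \eqref{eq:gap}, no minimizer has a false alarm or a twist. The vectors $a(0)$, $a'(0)$ and $a''(0)$ are linearly independent, so every minimizer has $\kappa_1=1$.

Now take $\sigma_1=-1/\vartheta^2$ and false alarms of amplitude $1/(2\vartheta^2)$ at $\pm\vartheta$, with all other entries zero. Then $L(D)=0$, and $a[D]\to\frac12a''(0)$ as $\vartheta\to0$. Hence $\inf g_0=\min g$. A minimizer of $g_0$ would be a minimizer of $g$ with $\kappa_1=0$, and there is none.

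\begin{thebibliography}{99}
\bibitem{tib} R. Tibshirani, ``Regression shrinkage and selection via the lasso,'' \emph{J. Roy. Statist. Soc. B}, vol. 58, 1996.
\bibitem{PV} A. Panahi and M. Viberg, ``Performance analysis of parameter estimation using LASSO,'' arXiv:1210.7726.
\bibitem{BTR} B. N. Bhaskar, G. Tang, and B. Recht, ``Atomic norm denoising with applications to line spectral estimation,'' \emph{IEEE Trans. Signal Process.}, vol. 61, 2013.
\bibitem{ACG} J.-M. Aza\"is, Y. de Castro, and F. Gamboa, ``Spike detection from inaccurate samplings,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 38, 2015.
\bibitem{PV17} A. Panahi and M. Viberg, ``Performance analysis of sparsity-based parameter estimation,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.
\bibitem{CFG13} E. J. Cand\`es and C. Fernandez-Granda, ``Super-resolution from noisy data,'' \emph{J. Fourier Anal. Appl.}, vol. 19, 2013.
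\bibitem{DP15} V. Duval and G. Peyr\'e, ``Exact support recovery for sparse spikes deconvolution,'' \emph{Found. Comput. Math.}, vol. 15, 2015.
\bibitem{LT} Q. Li and G. Tang, ``Approximate support recovery of atomic line spectral estimation: A tale of resolution and precision,'' arXiv:1612.01459.
\bibitem{HPW} P.-T. Huynh, K. Pieper, and D. Walter, ``Towards optimal sensor placement for inverse problems in spaces of measures,'' \emph{Inverse Problems}, vol. 40, 2024.
\bibitem{CDG} M. Carioni and L. Del Grande, ``A general theory for exact sparse representation recovery in convex optimization,'' arXiv:2311.08072.
\bibitem{DBC} L. Del Grande, C. Brune, and M. Carioni, ``A dual certificate approach to sparsity in infinite-width shallow neural networks,'' arXiv:2603.17785.
\bibitem{DPthin} V. Duval and G. Peyr\'e, ``Sparse spikes deconvolution on thin grids,'' arXiv:1503.08577.
\bibitem{PP} C. Poon and G. Peyr\'e, ``Degrees of freedom for off-the-grid sparse estimation,'' arXiv:1911.03577.
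\bibitem{WW} G. Wachsmuth and D. Walter, ``No-gap second-order conditions for minimization problems in spaces of measures,'' arXiv:2403.12001.
\bibitem{KF} K. Knight and W. Fu, ``Asymptotics for lasso-type estimators,'' \emph{Ann. Statist.}, vol. 28, 2000.
\bibitem{OH} S. Oymak and B. Hassibi, ``Sharp MSE bounds for proximal denoising,'' \emph{Found. Comput. Math.}, vol. 16, 2016.
\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem{FP} C. Fefferman and D. H. Phong, ``On positivity of pseudo-differential operators,'' \emph{Proc. Nat. Acad. Sci. USA}, vol. 75, 1978.
\bibitem{Chen} J. Chen, ``Optimal rate of convergence for finite mixture models,'' \emph{Ann. Statist.}, vol. 23, 1995.
\bibitem{CFG14} E. J. Cand\`es and C. Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \emph{Comm. Pure Appl. Math.}, vol. 67, 2014.
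\bibitem{SN} P. Stoica and A. Nehorai, ``MUSIC, maximum likelihood, and Cram\'er--Rao bound,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 37, 1989.
\bibitem{Lee} J. D. Lee, D. L. Sun, Y. Sun, and J. E. Taylor, ``Exact post-selection inference, with application to the lasso,'' \emph{Ann. Statist.}, vol. 44, 2016.
\bibitem{vdDM} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol. 84, 1996.
\end{thebibliography}
\end{document}
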